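# Identifying Boolean networks from random states under worst-case noise in inputs and outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Akutsu, Miyano and Kuhara (2000) showed how to identify a Boolean network with $n$ genes and indegree at most $K$ from uniformly random states. They require exact inputs and an output error rate $p<1/(e2^{2K+2})$. For failure probability $n^{-\alpha}$, their bound on the number of patterns has order at least $4^K(K+\alpha)\log n$.

**Results:** We keep independent uniform states, but also allow each input value to be wrong with probability $q$. Errors may depend arbitrarily on the state and on the other errors in the same observation, and the bounds $p,q$ are known. All networks of indegree at most $K<n$ are identifiable under all such noise if and only if $p+q<2^{-K-1}$. Put $\gamma=1-2^{K+1}(p+q)$. Below the threshold, for $\alpha\ge1$ and $n\ge8$, the worst-case number of patterns required is, up to a factor polynomial in $K$,
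$$\gamma^{-2}\,2^{(1+h)K}\alpha\log n,\qquad h=H\big(\min\{2^Kq/\gamma,\ 1/2\}\big),$$
where $H$ is the binary entropy. In the original model ($q=0$), $O(\gamma^{-2}2^K(K+\alpha\log n))$ patterns suffice, which is optimal up to an absolute constant when $K\le\alpha\ln n$. Both upper bounds also hold against an adversary who sees the whole sample.

## Introduction

A basic question in the reconstruction of genetic networks is how many observations are needed, and how accurate they must be. For Boolean networks of bounded indegree, Akutsu *et al.* (1999) showed that $O(\log n)$ random noiseless transitions suffice. Akutsu *et al.* (2000) extended this to a small rate of output errors, and remarked that their condition on the rate was too strong. Later, Lähdesmäki *et al.* (2003) gave efficient procedures for finding best-fitting rules, and Perkins and Hallett (2010) sharpened the bounds for noiseless data.

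In learning theory, a rule with few inputs is called a *junta*. Mossel *et al.* (2004) and Valiant (2015) reduced the time needed to learn one. Noise in the inputs was studied by Bshouty *et al.* (2003) and Arpe and Reischuk (2007), with errors independent of the true state. Worst-case errors were studied by Bshouty *et al.* (2002) and, recently, Blanc (2026), with a bound on the fraction of corrupted examples. Such a bound is unavailable if each of $n$ genes has its own error rate $q\ge1/n$, since every example may then contain an error. Separate error budgets for separate coordinates are known in statistics as *cellwise* or *coordinate-level* corruption (Alqallaf *et al.*, 2009; Liu *et al.*, 2021). Those studies concern the estimation of real parameters such as means.

In this paper, we determine the exact noise threshold for identifying Boolean networks from uniformly random states under worst-case errors of this kind. One might expect a rule with $K$ inputs to suffer an effective error rate of $p+Kq$. The threshold is in fact a condition on $p+q$. Input errors do have a further cost: as $q$ grows, the exponential factor in the number of patterns rises continuously from $2^K$ to $4^K$. We give the exact exponent, with upper and lower bounds. To our knowledge, neither this threshold nor this exponent was known. For exact inputs, we obtain the optimal number of patterns up to an absolute constant when $K\le\alpha\ln n$.

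We first define the model and review the previous bounds. We then give an algorithm for exact inputs, an algorithm for noisy inputs, and the lower bound. Numerical examples and a discussion follow. All proofs are in the Appendix.

## Boolean networks with worst-case noise

### Model and identification problem

Let $V=\{v_1,\dots,v_n\}$ be the set of nodes, where $n\ge2$ and $1\le K\le n$. A *state* is a vector $x\in\{-1,1\}^V$, and $x^u$ denotes $x$ with the value of node $u$ negated. A *rule* is a function $f$ from states to $\{-1,1\}$. Node $u$ is an *input* of $f$ if $f(x)\ne f(x^u)$ for some $x$. Let $\mathcal F_K$ be the set of rules with at most $K$ inputs. A network of indegree at most $K$ assigns a rule $f_i\in\mathcal F_K$ to each $v_i$.

Throughout, the true states $X_1,\dots,X_m$ are independent and uniformly distributed. An algorithm sees pairs $(I_j,O_j)$. The INPUT pattern $I_j$ is a reading of $X_j$, and the OUTPUT pattern $O_j$ is a reading of $(f_1(X_j),\dots,f_n(X_j))$. The algorithm *identifies* the network if it returns all of $f_1,\dots,f_n$ exactly. We consider two kinds of noise, with $p,q\ge0$.

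* **Stochastic $(p,q)$-noise.** The triples $(X_j,I_j,O_j)$ are independent and identically distributed, and for every $i$,
$$\mathrm{Prob}\big(O_j(v_i)\ne f_i(X_j)\big)\le p,\qquad \mathrm{Prob}\big(I_j(v_i)\ne X_j(v_i)\big)\le q.$$
Nothing else is assumed about the errors.
* **Adversarial $(p,q)$-noise.** An adversary sees the network and all the states. For each node, it changes at most $pm$ OUTPUT values and at most $qm$ INPUT values.

Stochastic $(p,0)$-noise is the model of Akutsu *et al.* (2000). The second kind is the value-fraction adversary of Liu *et al.* (2021), with separate rates for inputs and outputs.

We write $\log$ for $\log_2$, $H(x)=-x\log x-(1-x)\log(1-x)$, and
$$\mu=2^{-K},\qquad \gamma=1-\frac{2(p+q)}{\mu}.$$
When $\gamma>0$, we also put
$$\rho=\frac{q}{\gamma\mu},\qquad h=H\big(\min\{\rho,1/2\}\big).$$
Expectations of functions of a state are taken under the uniform distribution.

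### Previous bounds

THEOREM 1 (Akutsu *et al.*, 2000, Theorem 2). *Let $\alpha>1$ be fixed and $p<1/(e2^{2K+2})$. Under stochastic $(p,0)$-noise, their algorithm BOOL-2 identifies a network of indegree at most $K$ with probability at least $1-n^{-\alpha}$ from*
$$O\left(4^K(\alpha+K+1)\Big(1+\frac1{\log(1/p)-\log e-2K-2}\Big)\log n\right)$$
*pairs.*

Standard arguments already give more. Distinct rules in $\mathcal F_K$ differ on at least a fraction $2^{-K}$ of the states. Minimizing mismatches and taking a union bound, in the manner of Angluin and Laird (1988), therefore handles $q=0$ and every $p<2^{-K-1}$ with
$$O\big(\gamma^{-2}2^K(2^K+(K+\alpha)\log n)\big)\tag{1}$$
pairs. We regard (1), including its range of $p$, as known.

## Identification from exact INPUT patterns

The terms $2^K$ and $K\log n$ inside (1) pay for all truth tables and all sets of inputs. Both can be avoided by ignoring sets of nodes that the sample covers poorly.

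Call a set $S$ of $K$ nodes *covered* if each of the $2^K$ assignments to $S$ occurs in at least $(1-\gamma/8)\mu m$ INPUT patterns. The following algorithm, COVFIT, is the best-fit method (Lähdesmäki *et al.*, 2003) restricted to covered sets. Ties are broken arbitrarily, and the algorithm fails if no set is covered.

```
for i = 1 to n do
  best ← ∞;
  for all covered sets S of K nodes do
    g ← the rule giving, for each assignment to S,
        the majority value of O_j(v_i);
    err ← the number of j with g(I_j) ≠ O_j(v_i);
    if err < best then begin best ← err; rule ← g end;
  output rule for v_i;
```

For $m\ge2^K$, the running time is $O(Kn^{K+1}m)$.

THEOREM 2. *Let $q=0$, $p<2^{-K-1}$ and $\alpha\ge1$. If*
$$m\ge512\,\gamma^{-2}\,2^K(K+\alpha\ln n),$$
*then COVFIT identifies every network of indegree at most $K$ with probability at least $1-n^{-\alpha}$, under stochastic or adversarial $(p,0)$-noise.*

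In the range of Theorem 1 we have $\gamma>0.9$, so $O(2^K(K+\alpha\log n))$ pairs suffice there.

## Identification from noisy INPUT patterns

### Probes

A count of mismatches can be disturbed by errors in each of the $K$ inputs. We replace it by a weighted correlation that is very sensitive to only a few nodes.

Let $T$ be a set of $K$ nodes, and let $D:\{-1,1\}^T\to\{-1,0,1\}$ be a function that is not identically zero. Let $Z=\{x:D(x)\ne0\}$ and $N=|Z|$. For $U\subseteq T$, write $\chi_U(x)=\prod_{u\in U}x(u)$ and $\widehat D(U)=\mathrm E[D\chi_U]$. The *probe* $\phi$ of $(T,D)$ is the following function of the nodes in $T$.

* **Dense case, $N\ge4K$.** Put $\phi=D$.
* **Sparse case, $N<4K$.** Let $U$ be a smallest set with $\widehat D(U)\ne0$, chosen by a fixed convention. With $R=\rho(K+1)$, put
$$\phi=\mathrm{sign}\big(\widehat D(U)\big)\,\chi_U\,\psi,\qquad \psi(x)=\max\Big\{0,\ 1-\frac{\mathrm{dist}(x,Z)}R\Big\},$$
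where dist is the Hamming distance. If $q=0$, let $\psi$ be the indicator of $Z$.

A larger radius $R$ makes the probe less sensitive to errors outside $U$, but increases its variance. This trade-off produces the entropy $h$.

### Contests and the algorithm

To two distinct rules $f,g\in\mathcal F_K$ we attach a pair $(T,D)$ as follows.

(i) If $f$ and $g$ have the same inputs, let $D=(f-g)/2$.

(ii) Otherwise, name them so that some input $u$ of $f$ is not an input of $g$, and let $D(x)=(f(x)-f(x^u))/2$.

In both cases, $T$ is a set of $K$ nodes containing the inputs of $f$. Let $\phi$ be the probe of $(T,D)$. The *contest* between $f$ and $g$ at node $v_i$ computes
$$Y=\frac1m\sum_{j=1}^mO_j(v_i)\,\phi(I_j).$$
Rule $f$ wins if $Y$ is closer to $\mathrm E[f\phi]$ than to $\mathrm E[g\phi]$. Otherwise $g$ wins.

The algorithm PROBE is a knockout tournament. Selection by pairwise tests is a classical device (see Devroye and Lugosi, 2001), and slowly varying test functions are a standard tool against perturbations of bounded transport cost (see Zhu *et al.*, 2022). The new ingredient is the choice of probes.

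```
for i = 1 to n do
  champion ← any rule in F_K;
  for all rules g in F_K do
    if g ≠ champion then
      champion ← the winner of the contest
                 between champion and g at v_i;
  output champion for v_i;
```

For fixed $K$, this takes $O(n^{K+1}m)$ arithmetic operations, the same order as BOOL-2. The following is our main upper bound.

THEOREM 3. *Let $p+q<2^{-K-1}$ and $\alpha\ge1$. If*
$$m\ge4000\,K^4\,\gamma^{-2}\,2^{(1+h)K}(K+\alpha\ln n),$$
*then PROBE identifies every network of indegree at most $K$ with probability at least $1-n^{-\alpha}$, under stochastic or adversarial $(p,q)$-noise.*

## Limits of identification

Neither the condition on $p+q$ nor the exponent $1+h$ can be improved, whatever the running time.

THEOREM 4. *Let $n\ge K+1$ and $b=\lfloor n/(K+1)\rfloor$. For every $m$ and every (possibly randomized) algorithm, there are a network of indegree at most $K$ and a stochastic $(p,q)$-noise for which the probability of identification is*

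(a) *at most $2^{-b}$, if $p+q\ge2^{-K-1}$;*

(b) *at most $\big(1-\tfrac14e^{-4m\Delta}\big)^b$, if $p+q<2^{-K-1}$, where $\Delta=\gamma^2\mu\min\{1,\,2K^32^{-hK}\}$.*

Let $m^*$ be the least $m$ for which some algorithm identifies every network of indegree at most $K$, under every stochastic $(p,q)$-noise, with probability at least $1-n^{-\alpha}$.

COROLLARY 1. *Let $n\ge\max\{8,K+1\}$ and $\alpha\ge1$. Then $m^*$ is finite if and only if $p+q<2^{-K-1}$. In that case, for absolute constants $c,C>0$,*
$$cK^{-3}\ \le\ \frac{m^*}{\gamma^{-2}\,2^{(1+h)K}\,\alpha\ln n}\ \le\ CK^5.$$
*If moreover $q=0$ and $K\le\alpha\ln n$, then $m^*=\Theta(\gamma^{-2}2^K\alpha\ln n)$ with absolute constants.*

The logarithm is not just the price of high confidence. By Theorem 4(b), even success probability $1/2$ requires $m\ge\ln(b/3)/(4\Delta)$.

## Numerical examples

The values here are evaluations of the formulas, not simulation results.

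For $K=2$, Theorem 1 requires $p<1/(64e)\approx0.0057$, whereas Theorem 3 requires only $p+q<0.125$. The experiments of Akutsu *et al.* (2000) used $K=2$ and $p=0.04$, outside the range of their theorem. This setting has $\gamma=0.68$. It remains identifiable, with $\gamma=0.36$, if the inputs are equally noisy.

In general, the exponent $1+h$ is below 2 when $p+2q<2^{-K-1}$, and equals 2 when $p+q<2^{-K-1}\le p+2q$. Table 1 shows the case $p=q$, which is natural when one instrument measures both patterns.

**Table 1.** Exponent of $2^K$ in the number of patterns when $p=q$

| $2^{K+2}p$ | 0 | 0.1 | 0.25 | 0.5 | in $[2/3,1)$ | $\ge1$ |
|---|---|---|---|---|---|---|
| $1+h$ | 1 | 1.18 | 1.41 | 1.81 | 2 | not identifiable |

## Discussion

For uniformly random states and worst-case noise, we have found the exact threshold for identification and the exact exponential dependence of the sample size on $K$. The factor $4^K$ of Theorem 1 is unnecessary in its own model. Up to polynomial factors, it becomes necessary once the inputs are noisy enough.

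Several limitations remain.

1. For $q>0$, the upper and lower bounds differ by a polynomial in $K$. We have not optimized this polynomial or the constants, and they dominate for small $K$.
2. The lower bound uses errors concentrated on a few states. Output errors that are independent of the state can be tolerated at any rate below $1/2$ (Angluin and Laird, 1988).
3. Both algorithms are given the bounds $p$ and $q$, and neither improves the exponent of $n$ in the running time of BOOL-2.
4. As in Theorem 1, the true states are independent and uniform, so the results do not cover a single long trajectory.

Closing the polynomial gap, and combining probes with the fast correlation search of Valiant (2015), are natural next problems.

## Appendix

We use the following standard inequalities (Boucheron *et al.*, 2013; Cover and Thomas, 2006; Tsybakov, 2009).

* **Bernstein.** If $\overline W$ is the mean of $m$ independent copies of $W$, with $|W-\mathrm EW|\le a$ and variance at most $\nu$, then $\mathrm{Prob}(\overline W-\mathrm EW\ge s)\le\exp(-ms^2/(2\nu+2as/3))$.
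* **Chernoff.** A binomial variable $B$ satisfies $\mathrm{Prob}(B<(1-\delta)\mathrm EB)\le e^{-\delta^2\mathrm EB/2}$ for $0<\delta\le1$, and $\mathrm{Prob}(B\ge y)\le\exp((e^\theta-1)\mathrm EB-\theta y)$ for $\theta\ge0$.
* **Entropy bounds.** $\sum_{d\le\beta k}\binom kd\le2^{kH(\beta)}$ for $0\le\beta\le1/2$, and $\binom kr\ge2^{kH(r/k)}/(k+1)$.
* **Le Cam.** Distributions $P,Q$ on a finite set satisfy $\sum\min\{P,Q\}\ge\frac12\big(\sum\sqrt{PQ}\big)^2$.

Put $\Gamma=K+\alpha\ln n$, so that $e^{-\Gamma}\le e^{-1}n^{-\alpha}$.

### Proof of Theorem 2

Here $I_j=X_j$. Let $M=\mu m$, so that $\gamma^2M\ge512\Gamma$. Fix a node with true rule $f$, and a set $T$ of $K$ nodes containing the inputs of $f$. We show that three events are likely, and that together they force the correct answer.

**Event 1: at most $pm+\gamma M/16$ OUTPUT values of the node are wrong.** This always holds for adversarial noise. For stochastic noise, apply Bernstein's inequality with $a=1$, $\nu=p$ and $s=\gamma\mu/16$. Since $2p+2s/3\le\mu$, the failure probability is at most $e^{-\gamma^2M/256}\le e^{-2\Gamma}$.

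**Event 2: $T$ is covered.** By the Chernoff bound, the failure probability is at most $2^Ke^{-\gamma^2M/128}\le e^{-3\Gamma}$.

**Event 3: no large overlaps occur.** Let $S\ne T$ be a set of $K$ nodes, and put $\ell=|S\setminus T|=|T\setminus S|$ and $L=2^\ell$. Let $c$ be an assignment to $S\cap T$. Let $A$ and $B$ be nonempty sets of assignments to $T\setminus S$ and $S\setminus T$, respectively, with $\sigma=|A|+|B|\le L$. Let $C_{AB}$ count the states $X_j$ that agree with $c$, with a member of $A$ and with a member of $B$. Event 3 is that
$$C_{AB}\le(1+\gamma/2)\,\sigma M/4\quad\text{for all such }(S,c,A,B).\tag{2}$$

Fix one choice, and put $w=\sigma M/4$, $\kappa=L/\sigma\ge1$ and $\delta=\gamma/2$. The count $C_{AB}$ is binomial with mean $M|A||B|/L\le w/\kappa$. Take $e^\theta=(1+\delta)\kappa$ in the Chernoff bound. The natural logarithm of the probability that this choice violates (2) is at most
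$$-w\big[(1+\delta)\ln(1+\delta)-\delta\big]-w\big[(1+\delta)\ln\kappa-1+1/\kappa\big].$$
The first bracket is at least $\delta^2/3$. The second is at least $\delta\ln\kappa$, because $\ln\kappa\ge1-1/\kappa$. With $\Lambda=\sigma\ln(eL/\sigma)$, the probability is therefore at most
$$\exp\big(-w\delta^2\ln(e\kappa)/3\big)=e^{-\gamma^2M\Lambda/48}\le e^{-10\Gamma\Lambda}.$$

We have $\Lambda\ge\sigma$. Since $\sigma\ln(eL/\sigma)$ is nondecreasing on $[1,L]$, we also have $\Lambda\ge\ln(eL)\ge\ell/2$. For given $\ell$ and $\sigma$, the number of choices is thus at most
$$n^{2\ell}\,2^K\binom{2L}\sigma\le n^{2\ell}\,2^K\Big(\frac{2eL}\sigma\Big)^\sigma\le n^{4\Lambda}e^{K\Lambda}e^{2\Lambda}\le e^{4\Gamma\Lambda}.$$
As $3\Lambda\ge\ell+\sigma$, Event 3 fails with probability at most
$$\sum_{\ell\ge1}\sum_{\sigma\ge2}e^{-2\Gamma(\ell+\sigma)}\le2e^{-6\Gamma}.$$

**Correctness.** Assume all three events. Since $T$ is covered, COVFIT returns a rule $g$ on some covered set $S$, and $g$ has no more mismatches than $f$. By Event 1,
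$$\#\{j:f(X_j)\ne g(X_j)\}\le2pm+\gamma M/8=(1-7\gamma/8)M.\tag{3}$$

Suppose that $g\ne f$. Let $c$ be the restriction to $S\cap T$ of a state on which they differ. Let $A$ be the set of assignments to $T\setminus S$ that, together with $c$, give $f=1$. Define $B$ likewise from $g$ and $S\setminus T$. Put $L=2^{|S\setminus T|}$, where now $S=T$ is allowed. Replacing both $A$ and $B$ by their complements if necessary, we may assume that $\sigma=|A|+|B|\le L$. By the choice of $c$, we have $\sigma\ge1$.

Among the sample states agreeing with $c$, let $C_A$, $C_B$ and $C_{AB}$ count those falling in $A$, in $B$ and in both. The two rules differ on exactly $C_A+C_B-2C_{AB}$ of these states. Since $T$ and $S$ are both covered,
$$C_A+C_B\ge(1-\gamma/8)\sigma M.$$

If $A$ or $B$ is empty, then $C_{AB}=0$ and the rules differ at least $(1-\gamma/8)M$ times. Otherwise $L\ge\sigma\ge2$, so $S\ne T$ and (2) applies. The rules then differ at least
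$$\sigma M(1/2-3\gamma/8)\ge(1-3\gamma/4)M$$
times. Both conclusions contradict (3), so $g=f$.

The failure probability for one node is at most $3e^{-2\Gamma}\le n^{-2\alpha}\le n^{-\alpha-1}$. Summing over the nodes proves the theorem. ∎

### Proof of Theorem 3

For a contest between $f$ and $g$ with probe $\phi$, let
$$G=\tfrac12\big(\mathrm E[f\phi]-\mathrm E[g\phi]\big).$$
We bound $G$ from below. We then show that noise and sampling together move $Y$ by less than $G$.

**Step 1: the gap.** In case (i), $G=\mathrm E[D\phi]$.

In case (ii), $D$ is odd in $u$, meaning that $D(x^u)=-D(x)$. Hence $Z$ and $\psi$ are unchanged by negating $u$, and every set with a nonzero Fourier coefficient contains $u$. It follows that $\phi$ is odd in $u$, in both the dense and sparse cases. So $\mathrm E[g\phi]=0$ and $\mathrm E[f\phi]=\mathrm E[D\phi]$, which gives $G=\mathrm E[D\phi]/2$.

In the dense case $\mathrm E[D\phi]=N\mu$, and so
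$$G\ge N\mu/2.\tag{4}$$

In the sparse case $\psi=1$ on $Z$, so $\mathrm E[D\phi]=|\widehat D(U)|$. Let $t=|U|$. We use a divisibility argument familiar from null designs and correlation-immune functions (cf. Frankl and Pach, 1983; Xiao and Massey, 1988). All proper subsets of $U$ have coefficient zero, so the conditional expectation of $D$ given the values on $U$ is $\widehat D(U)\chi_U$. This is a nonzero average of $2^{K-t}$ integers. Hence $|\widehat D(U)|\ge2^t\mu$.

Thus $G\ge2^t\mu$ in case (i), while $G\ge2^{t-1}\mu$ and $t\ge1$ in case (ii). In both cases,
$$G\ge t'\mu,\qquad\text{where }t'=\max\{1,t\}.\tag{5}$$

**Step 2: the effect of noise.** Let $\xi=\gamma\mu/(4(K+1)^2)$. Consider the event that every node has at most $(p+\xi)m$ wrong OUTPUT values and at most $(q+\xi)m$ wrong INPUT values. It always holds for adversarial noise. For stochastic noise, Bernstein's inequality with $a=1$ and $\nu=\mu/2$ bounds its failure probability by
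$$2n\,e^{-m\xi^2/(2\mu)}\le2n\,e^{-m\gamma^2\mu/(512K^4)}\le2n\,e^{-7\Gamma}.\tag{6}$$
Assume this event for the rest of the step.

Let $Y_0=\frac1m\sum_jf_i(X_j)\phi(X_j)$ be the statistic without errors. For $v\in T$, let $\lambda_v=\max_x|\phi(x)-\phi(x^v)|$. Since $|\phi|\le1$, we have $\lambda_v\le2$. Correcting the wrong values one at a time gives
$$|Y-Y_0|\le2(p+\xi)+(q+\xi)\sum_{v\in T}\lambda_v\le2p+q\sum_{v\in T}\lambda_v+\frac{\gamma\mu}{2(K+1)}.\tag{7}$$

Define the *margin* $s$ of the probe to be $N\mu/4$ in the dense case and $\gamma\mu/(2(K+1))$ in the sparse case. We claim that
$$|Y-Y_0|\le G-s.\tag{8}$$

In the dense case, $2p+2Kq\le K(1-\gamma)\mu$. So the right side of (7) is at most $K\mu\le N\mu/4$, and (4) gives (8).

In the sparse case with $q>0$, every $v\notin U$ has $\lambda_v\le1/R$. These nodes contribute at most $qK/R=\gamma\mu K/(K+1)$ to (7), and this bound is trivially valid when $q=0$. The OUTPUT errors and the nodes of $U$ contribute at most
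$$2p+2tq\le t'(1-\gamma)\mu\le(t'-\gamma)\mu.$$
The right side of (7) is therefore at most $t'\mu-\gamma\mu/(2(K+1))$, and (5) gives (8).

**Step 3: the effect of sampling.** Fix a node $v_i$. We show that, with high probability,
$$|Y_0-\mathrm E[f_i\phi]|<s\quad\text{for the probe of every pair }(T,D).\tag{9}$$
This event depends only on the true states.

The variance of $f_i\phi$ is at most $\mathrm E[\phi^2]$. In the dense case, this equals $\nu=N\mu$.

In the sparse case, $\phi$ vanishes outside $N<4K$ Hamming balls of radius $R$. If $\rho\le1/2$, each ball has at most
$$\sum_{d\le\rho(K+1)}\binom{K+1}d\le2^{(K+1)h}\le2\cdot2^{hK}$$
points. If $\rho>1/2$, then $h=1$ and the last bound holds trivially. So we may take $\nu=8K\mu2^{hK}$.

In both cases $s\le\nu/4$. Bernstein's inequality with $a=2$, applied to both tails, shows that one probe violates (9) with probability at most $2e^{-ms^2/(3\nu)}$.

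There are at most $n^K2^{(K+1)N}$ pairs $(T,D)$ with support size $N$. The number of sparse pairs is thus at most $n^K2^{4K(K+1)}\le e^{6K\Gamma}$. Each of them satisfies
$$\frac{ms^2}{3\nu}=\frac{m\gamma^2\mu2^{-hK}}{96K(K+1)^2}\ge\frac{4000}{384}K\Gamma\ge10K\Gamma.$$
Together they contribute at most $2e^{-4\Gamma}$ to the failure probability.

For each $N\ge4K$ there are at most $e^{3N\Gamma}$ dense pairs, and each satisfies $ms^2/(3\nu)=mN\mu/48\ge83N\Gamma$. Together they contribute at most $2\sum_{N\ge4}e^{-80N\Gamma}\le e^{-4\Gamma}$. Hence (9) fails with probability at most $3e^{-4\Gamma}$.

**Step 4: conclusion.** By (6) and Step 3, both (8) and (9) hold for all nodes, except with probability at most
$$2ne^{-7\Gamma}+3ne^{-4\Gamma}\le5e^{-4}n^{1-4\alpha}\le n^{-\alpha}.$$
When they hold, every contest at $v_i$ has $|Y-\mathrm E[f_i\phi]|<G$. The expectations of the two contestants are $2G$ apart, so $f_i$ wins every contest in which it takes part. It is therefore the champion once the loop reaches it, and remains so. ∎

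### Proof of Theorem 4

If $p+q>\mu/2$, decrease $p$ and $q$ until $p+q=\mu/2$. This only restricts the noise, so we may assume that $\gamma\ge0$.

**Two rules on one block.** Take $K+1$ nodes. Call two of them $u$ and $u'$, and let $z$ be the vector of values of the other $K-1$. Let $|z|$ be the number of entries of $z$ equal to $-1$. Define two distinct rules in $\mathcal F_K$:
$$f(x)=\begin{cases}x(u)&\text{if }|z|=0,\\(-1)^{|z|}&\text{otherwise,}\end{cases}\qquad g(x)=\begin{cases}x(u')&\text{if }|z|=0,\\(-1)^{|z|}&\text{otherwise.}\end{cases}$$
They differ exactly on the event $\mathcal E=\{|z|=0,\ x(u)\ne x(u')\}$, which has probability $\mu$.

A *record* consists of the $K+1$ input values and the output $y$. Outside $\mathcal E$, the noise does nothing. On $\mathcal E$, it independently chooses one of four actions:

1. with probability $p/\mu$, negate $y$;
2. with probability $q/\mu$, negate both $x(u)$ and $x(u')$;
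3. with probability $(p+q)/\mu$, do nothing;
4. with the remaining probability $\gamma$, perform a *residual action*, specified below.

Let $P$ and $Q$ be the laws of the observed record under $f$ and $g$, and put $\eta=1-\sum\sqrt{PQ}$.

There are four possible records with $|z|=0$ and $x(u)\ne x(u')$. Under either rule, actions 1–3 together put mass $(p+q)/2$ on each of them. Thus only the residual action distinguishes $P$ from $Q$.

**First residual action: do nothing.** This gives a stochastic $(p,q)$-noise. Under $P$, the two records above with $y=x(u)$ have mass $(1+\gamma)\mu/4$ each, and the other two have mass $(1-\gamma)\mu/4$ each. Under $Q$ these masses are exchanged. Hence
$$\eta=\mu\big(1-\sqrt{1-\gamma^2}\big)\le\gamma^2\mu.\tag{10}$$
In particular, $P=Q$ if $\gamma=0$.

**Second residual action: scatter the record.** Let $\gamma>0$, $\beta=\min\{\rho,1/2\}$ and $r=\lfloor K\beta\rfloor$, and suppose that $r\ge2$. Choose $d\in\{r-1,r\}$ with $(-1)^d=y$, and replace $z$ by a uniformly random vector with $|z|=d$.

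Since $y$ is uniform on $\mathcal E$, each entry of $z$ is changed with probability
$$\gamma\mu\,\frac{r-1/2}{K-1}\le\gamma\mu\beta\le q,$$
where we used $r-1/2\le K\beta-1/2\le(K-1)\beta$. No other action changes $z$. So this too is a stochastic $(p,q)$-noise.

Now $P$ and $Q$ differ only on records with $|z|=d\in\{r-1,r\}$, $x(u)\ne x(u')$ and $y=(-1)^d$. For each $d$ there are $2\binom{K-1}d$ such records. Each has mass at least $\mu/2$ under both laws, because it also arises without errors. Its two masses differ by $\gamma\mu/\big(2\binom{K-1}d\big)$. Using $(\sqrt P-\sqrt Q)^2\le(P-Q)^2/(4\min\{P,Q\})$ on these records, and $r\le K/2$, we obtain
$$\eta=\frac12\sum\big(\sqrt P-\sqrt Q\big)^2\le\sum_{d=r-1}^r\frac{\gamma^2\mu}{8\binom{K-1}d}\le\frac{\gamma^2\mu}{4\binom{K-1}{r-1}}.$$

Since $H$ is concave and $0\le\beta-r/K<1/K$, we have $hK\le KH(r/K)+\log(K/r)$. Therefore
$$\binom{K-1}{r-1}=\frac rK\binom Kr\ge\frac{r^2\,2^{hK}}{K^2(K+1)}\ge\frac{2\cdot2^{hK}}{K^3},$$
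and so
$$\eta\le\gamma^2\mu K^32^{-hK}/8.\tag{11}$$

**Choice of action.** Let $\gamma>0$. If $r\ge2$, the better of (10) and (11) gives $\eta\le\Delta$.

If $r\le1$, then $2^{hK}\le2K^2$. This is clear for $K=1$. For $K\ge2$, it follows from $H(\beta)\le\beta\log(e/\beta)$, $K\beta<2$ and the monotonicity of $x\log(eK/x)$ on $[0,K]$, which give $hK\le2\log(eK/2)$. So $\Delta=\gamma^2\mu$, and (10) again gives $\eta\le\Delta$.

Let $P^m$ and $Q^m$ be the laws of $m$ records, and put $\varepsilon=\frac12\sum\min\{P^m,Q^m\}$. If $\gamma=0$, then $\varepsilon=1/2$. If $\gamma>0$, then $\Delta\le1/2$, and Le Cam's inequality gives
$$\varepsilon\ge\tfrac14(1-\eta)^{2m}\ge\tfrac14e^{-4m\Delta}.$$

**The whole network.** Take $b$ disjoint blocks of $K+1$ nodes. In each block, give one node the rule $f$ or $g$ of that block, chosen by an independent fair coin. Apply the above noise independently in each block. All other nodes have the constant rule 1, and no other errors occur.

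The data of different blocks are independent, and the remaining data carry no information about the coins. The probability of guessing all $b$ coins is therefore at most
$$\Big(\tfrac12\sum\max\{P^m,Q^m\}\Big)^b=(1-\varepsilon)^b.$$
For at least one outcome of the coins, the success probability is no larger than this average. This proves (a) and (b). ∎

### Proof of Corollary 1

If $p+q\ge2^{-K-1}$, Theorem 4(a) bounds the success probability by $1/2<1-n^{-\alpha}$ for every $m$.

Otherwise, success probability $1-n^{-\alpha}$ in Theorem 4(b) forces $\frac14e^{-4m\Delta}\le n^{-\alpha}$. Since $n^\alpha\ge8$,
$$m^*\ge\frac{\ln(n^\alpha/4)}{4\Delta}\ge\frac{\alpha\ln n}{12\Delta}.$$
The two lower bounds follow from $\Delta\le2K^3\gamma^22^{-(1+h)K}$ and $\Delta\le\gamma^22^{-K}$. The general upper bound follows from Theorem 3 and $K+\alpha\ln n\le2K\alpha\ln n$. The upper bound for $q=0$ and $K\le\alpha\ln n$ follows from Theorem 2. ∎
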